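# Critical Period of the Diffusion RLS Algorithm for Cyclostationary Colored Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transient models of the diffusion RLS (DRLS) algorithm replace its correlation matrices by their means, so they do not decide whether the algorithm itself is stable. We study this question without the independence assumption, for Gaussian inputs of bounded spectral spread whose power has period $T$, on delay lines of length $L$, with forgetting factor $\lambda$. For every primitive combination matrix, DRLS is almost surely exponentially stable under all power profiles if $(1-\lambda)(T+L)\log^2L$ is below a constant. This order is optimal when no node has Perron weight above $1/2$, $L$ is large, and $1/(1-\lambda)\ge L^{1+\beta}$ for a fixed $\beta>0$. In that case, an arbitrarily weakly colored input of period $O(1/((1-\lambda)\log^2L))$ can make the error diverge exponentially, almost surely. With longer periods, white inputs can cause divergence on every primitive network of at least two nodes, for every $L\ge2$ and $0<\lambda<1$. The divergent power profiles depend on the node and contain silent intervals.

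## I. Introduction

Diffusion adaptation lets the nodes of a network estimate a common parameter from their own data streams while communicating only with neighbors [2]. Much of its appeal lies in its robustness. With stationary, temporally independent regressors, a diffusion LMS network is stable in the mean whenever its nodes are, whatever the combination weights [3]. It is natural to seek a similar guarantee for RLS.

A diffusion RLS algorithm was developed in [4] and analyzed in steady state. Eweda, Bershad and Bermudez [5] modeled the transient of a single RLS filter with cyclostationary colored input. Gao, Chen and Richard [1] extended that model to networks and inferred mean convergence for any combination matrix. In their simulations, fast and moderate power variations left convergence unaffected. Liu and Li [6] proved that, without forgetting, specially constructed regressors can make the DRLS error unbounded although every node converges alone. Convergence and stability without independence assumptions were proved in [7], [8] for a different algorithm, whose nodes also exchange their information matrices.

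These results leave open which power variations DRLS can tolerate. For the algorithm and input model of [1], we call the *critical period* $T_c$ the smallest period at which some input of a given spectral spread destroys almost sure exponential stability. We prove that

$$
\frac{c}{(1-\lambda)\log^2L}\le T_c\le\frac{C}{(1-\lambda)\log^2L}.\tag{1}
$$

This holds for every fixed spread greater than one, large $L$, and $1/(1-\lambda)\ge L^{1+\beta}$. The combination matrix must be primitive with no Perron weight above $1/2$, which covers all primitive doubly stochastic matrices. Below the threshold, the depth, shape and phase of the variations are arbitrary (Theorem 1). At the threshold, rare input samples can be amplified exponentially along the delay line (Theorem 3). We also show that, for $L\ge2$, no primitive combination matrix and no $\lambda<1$ is safe against all periods, even for white inputs (Theorem 2).

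## II. Preliminaries and DRLS Algorithm

### A. Distributed system model

There are $K\ge2$ nodes and $L\ge2$ taps. Node $k$ observes

$$
d_{k,n}=\mathbf x_{k,n}^\top w^\star+z_{k,n},\qquad \mathbf x_{k,n}=[x_{k,n},\dots,x_{k,n-L+1}]^\top,\qquad x_{k,n}=\sigma_k(n)u_{k,n}.\tag{2}
$$

The noises $z_{k,n}\sim\mathcal N(0,\sigma_{z,k}^2)$, with $\sigma_{z,k}>0$, are mutually independent and independent of the inputs.

**A1.** Each $\sigma_k\ge0$ is deterministic, $T$-periodic and not identically zero. The sequences $(u_{k,n})_{n\in\mathbb Z}$ are independent across nodes, stationary and Gaussian, with zero mean and unit variance. Each has a spectral density whose supremum is at most $\kappa$ times its infimum.

We denote this class of inputs by $\mathcal C(T,\kappa)$. White inputs correspond to $\kappa=1$.

### B. Diffusion RLS algorithm

For $0<\lambda<1$, the adapt-then-combine algorithm of [1] is

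$$
\begin{aligned}
\Phi_{k,n}&=\lambda\Phi_{k,n-1}+\mathbf x_{k,n}\mathbf x_{k,n}^\top,\qquad P_{k,n}=\Phi_{k,n}^{-1},\qquad g_{k,n}=P_{k,n}\mathbf x_{k,n},\\
\psi_{k,n}&=w_{k,n-1}+g_{k,n}(d_{k,n}-\mathbf x_{k,n}^\top w_{k,n-1}),\qquad w_{k,n}=\sum_\ell a_{\ell k}\psi_{\ell,n}.
\end{aligned}\tag{3}
$$

**A2.** The matrix $A=[a_{\ell k}]$ is left-stochastic and primitive.

Its Perron weights $p_k>0$ are defined by $Ap=p$ and $\mathbf 1^\top p=1$. Put $\mu=1-\lambda$, $\mathcal A=A^\top\otimes I$ and $\Pi=\mathbf 1p^\top\otimes I$. Let $G_n=\operatorname{diag}\{g_{k,n}\}$ and $X_n=\operatorname{diag}\{\mathbf x_{k,n}^\top\}$. The error $\tilde w_n=\operatorname{col}\{w_{k,n}-w^\star\}$ obeys

$$
\tilde w_n=M_n\tilde w_{n-1}+\mathcal AG_nz_n,\qquad M_n=\mathcal A(I-G_nX_n).\tag{4}
$$

We write $\Psi_{n,m}=M_n\cdots M_{m+1}$.

## III. Stability Analysis

Matrix norms are spectral norms, and $\|Y\|_m=(\mathbb E\|Y\|^m)^{1/m}$. Unless stated otherwise, the positive constants $c,C$ depend only on $A$, $\kappa$ and $\beta$. We use three known facts, in which $\xi$ is a standard Gaussian vector.

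**F1** [9]. Strictly lower block-triangular truncation has norm at most $Cs$ on the Schatten class of order $s\ge2$. It therefore increases the spectral norm of a matrix of rank $r$ by a factor of at most $C\log(2r)$. Oswald and Zhou [10] used triangular truncation in a similar way for Kaczmarz iterations.

**F2** [11]. For $m\ge2$, $\|\xi^\top W\xi-\operatorname{tr}W\|_m\le C(\sqrt m\|W\|_F+m\|W\|)$.

**F3** [12]. A nonzero polynomial $N$ of degree at most $D$ satisfies $\mathbb P(|N(\xi)|\le\epsilon\|N(\xi)\|_2)\le CD\epsilon^{1/D}$. Hence $\log^-(|N(\xi)|/\|N(\xi)\|_2)$ has second moment at most $CD^4$.

### A. Stability criterion

We first run the matrices from the infinite past, so that $\Phi_{k,n}=\sum_{m\le n}\lambda^{n-m}\mathbf x_{k,m}\mathbf x_{k,m}^\top$. The determinant of the sum of the last $T+L$ terms is a nonzero polynomial in Gaussian variables, because one nonzero sample visits every tap. By F3, $\mathbb E\log^+\|P_{k,n}\|<\infty$.

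Gaussian sequences with a spectral density are mixing, so the subadditive ergodic theorem gives a constant

$$
\gamma=\lim_{n\to\infty}\frac1n\log\|\Psi_{n,0}\|=\lim_{j\to\infty}\frac{\mathbb E\log\|\Psi_{jT,0}\|}{jT}\quad\text{a.s.}\tag{5}
$$

The second limit is also an infimum, in any submultiplicative norm. An isolated node has transition matrix $\lambda^nP_{k,n}\Phi_{k,0}$, so its exponent is always $\log\lambda$.

*Proposition 1 (Meaning of the exponent).* Start (3) from $\Phi_{k,0}=\delta I$, $\delta>0$, and any deterministic weights.

- If $\gamma<0$, then $\tilde w_n$ almost surely approaches, exponentially fast, a finite cyclostationary process that does not depend on the initialization.
- If $\gamma>0$, then $\liminf n^{-1}\log\|\tilde w_n\|\ge\gamma$ almost surely.

*Proof:* Primes mark the matrices started from $\delta I$, and constants in this proof may be random. By Borel–Cantelli, $\|P_{k,n}\|$, $\|\mathbf x_{k,n}\|$ and $|z_{k,n}|$ grow subexponentially. Since $\Phi'_{k,n}-\Phi_{k,n}=O(\lambda^n)$, both $M_n'-M_n$ and $G_n'-G_n$ are $O(\lambda^{n/2})$.

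Given $\gamma'>\gamma$, choose a multiple $b$ of $T$ and $\epsilon_1>0$ with $\mathbb E\log(\|\Psi_{b,0}\|+\epsilon_1)<\gamma'b$. Birkhoff's theorem on blocks of length $b$ gives, for every $\epsilon>0$,

$$
\|\Psi_{n,m}\|+\|\Psi'_{n,m}\|\le Ce^{\gamma'(n-m)+\epsilon n},\qquad0\le m\le n.\tag{6}
$$

Let $\gamma<0$. The same argument backward in time shows that $\sum_{m\le n}\Psi_{n,m}\mathcal AG_mz_m$ converges. This process is cyclostationary and grows subexponentially by (6). Its difference from $\tilde w_n$ obeys the primed recursion with exponentially small forcing, so (6) proves the first claim.

Let $\gamma>0$ and take $\epsilon$ small. By [13, Prop. 4.2], there are almost surely an $m_1$ and infinitely many $n$ such that
$$\|\Psi_{n,m}\|\le e^{-(\gamma-\epsilon/2)m}\|\Psi_{n,0}\|,\qquad m_1\le m\le n,$$
where $m,n$ are multiples of $T$. Let $\nu_n$ be a top left singular vector of $\Psi_{n,0}$. A diagonal limit of $\Psi_{n,m}^\top\nu_n/\|\Psi_{n,0}\|$ gives vectors with
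$$v_{m-1}=M_m^\top v_m,\qquad\|v_0\|=1,\qquad\|v_m\|\le Ce^{-(\gamma-\epsilon)m}.$$

For large $m_2$, (6) makes the right-hand side of
$$v_m'=v_m+\sum_{n\ge m}\Psi_{n,m}^\top(M_{n+1}'-M_{n+1})^\top v_{n+1}',\qquad m\ge m_2,$$
a contraction in the norm $\sup_m e^{(\gamma-\epsilon)m}\|v_m'\|$. Its fixed point is nonzero, depends only on the inputs, and satisfies $v_{m-1}'=M_m'^\top v_m'$. Therefore
$$v_n'^\top\tilde w_n\to v_{m_2}'^\top\tilde w_{m_2}+\sum_{m>m_2}v_m'^\top\mathcal AG_m'z_m.$$
Given the inputs, this limit is Gaussian. Its variance is positive, since otherwise $v_{m-1}'=\mathcal A^\top v_m'$ for all $m>m_2$, and boundedness of the powers of $\mathcal A$ would force $v'=0$. The limit is thus nonzero almost surely, and $\|\tilde w_n\|\ge ce^{(\gamma-\epsilon)n}$ for large $n$. ∎

### B. Stability for fast variations

*Lemma 1.* Let $0<\lambda\le1$ and $\lambda^n\ge1/2$. Put $S_k=\sum_{m=1}^n\mathbf x_{k,m}\mathbf x_{k,m}^\top$ and $\tau=\max_k\|P_{k,0}\|\cdot\max_k\|S_k\|$. If $\tau\log L\le c$, then

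$$
\Psi_{n,0}=\mathcal A^n+O(\tau),\qquad\Pi\Psi_{n,0}\Pi=\Pi\operatorname{diag}\{\lambda^nP_{k,n}\Phi_{k,0}\}\Pi+O(\tau^2\log L).\tag{7}
$$

The constants depend only on $K$ and on an upper bound for $\sum_j\|\mathcal A^j-\Pi\|$.

*Proof:* At each node, the inversion lemma gives $g_mg_m^\top\preceq\lambda^{-1}P_{m-1}-P_m$. Multiplying by $\lambda^m$ and summing,
$$\tfrac12\sum_mg_mg_m^\top\preceq P_0-\lambda^nP_n\preceq2P_0SP_0.$$
Hence $\mathsf X=\operatorname{col}\{X_m\}$ and $\mathsf G=[G_1,\dots,G_n]$ satisfy $\|\mathsf X\|\|\mathsf G\|\le2\tau$.

Solving the noiseless recursion for the variables $X_m\tilde w_{m-1}$ gives

$$
\Psi_{n,0}=\mathcal A^n-\mathsf C(I+\mathsf V)^{-1}\mathsf O.\tag{8}
$$

Here $\mathsf O=\operatorname{col}\{X_m\mathcal A^{m-1}\}$ and $\mathsf C=[\mathcal A^{n-m+1}G_m]_m$. The matrix $\mathsf V$ is strictly lower block-triangular, with blocks $X_m\mathcal A^{m-j}G_j$.

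Split each power as $\Pi+(\mathcal A^j-\Pi)$. The remainders are summable, so $\|\mathsf O\|\le C\|\mathsf X\|$ and $\|\mathsf C\|\le C\|\mathsf G\|$. Likewise, $\mathsf V$ is the truncation of $\mathsf X\Pi\mathsf G$ plus $O(\tau)$. By F1, $\|\mathsf V\|\le C\tau\log L\le1/2$, which proves the first formula.

Since $\Pi\mathsf C=\Pi\mathsf G$ and $\mathsf O\Pi=\mathsf X\Pi$,
$$\Pi\Psi_{n,0}\Pi=\Pi(I-\mathsf{GX})\Pi+O(\tau^2\log L).$$
Finally, (8) with $\mathcal A=I$ and F1 give $\operatorname{diag}\{\lambda^nP_{k,n}\Phi_{k,0}\}=I-\mathsf{GX}+O(\tau^2\log L)$. ∎

Rescaling $\sigma_k$ does not change $M_n$, so in this subsection we let $\sigma_k^2$ have time average one. The time average $\bar R_k$ of $\mathbb E\,\mathbf x_{k,n}\mathbf x_{k,n}^\top$ then lies between $\kappa^{-1}I$ and $\kappa I$. Any $L$ consecutive values of $\sigma_k^2$ sum to at most $T_L=T+L$.

*Lemma 2.* Let $S$ be the sum of $n$ consecutive matrices $\mathbf x_{k,i}\mathbf x_{k,i}^\top$. For $m\ge\max(2,\log L)$,

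$$
\|S-n\bar R_k\|_m\le C\big(\sqrt{mnT_L}+mT_L\big),\tag{9}
$$

$$
\|\mu\Phi_{k,0}-\bar R_k\|_m\le C\big(\sqrt{m\mu T_L}+m\mu T_L\big).\tag{10}
$$

*Proof:* We use the standard bound of a Toeplitz matrix by its symbol. The supremum of a trigonometric polynomial of degree at most $2L$ is at most twice its maximum on a grid of $CL$ points. Since $m\ge\log L$, taking this maximum costs only a constant factor in $\|\cdot\|_m$.

Drop the index $k$ and let the window be $[1,n]$. Let $\hat S$ be the Gram matrix of all regressors of the signal $x\mathbb 1_{[1,n]}$. It is Toeplitz, with symbol $u^\top W_\omega u$, where
$$(W_\omega)_{ij}=\sigma(i)\sigma(j)\cos((i-j)\omega)\mathbb 1_{|i-j|<L},\qquad1\le i,j\le n.$$
We have $\|W_\omega\|\le2T_L$ and $\|W_\omega\|_F^2\le2(n+T)T_L$. The covariance of $u$ has norm at most $\kappa$. Thus F2 bounds $\|\hat S-\mathbb E\hat S\|_m$ by the right-hand side of (9).

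The matrices $S$ and $\hat S$ differ by three Gram matrices of edge regressors. Each has norm at most $\sup_\omega|\sum_jx_je^{\mathrm ij\omega}|^2$, with the sum over at most $2L$ consecutive samples. Hence $\|S-\hat S\|_m\le CmT_L$. Together with $\|\mathbb ES-n\bar R\|\le\kappa T$, this proves (9).

For (10), apply Minkowski's inequality to $\Phi_0=\mu\sum_{n\ge1}\lambda^{n-1}S^{(n)}$, where $S^{(n)}$ is the unweighted sum of the latest $n$ terms. ∎

*Theorem 1 (Stability under all power profiles).* Assume A2, and let $\kappa\ge1$ and $0<\epsilon<1$. There is $c_1=c_1(A,\kappa,\epsilon)>0$ such that, if
$$(1-\lambda)(T+L)\log^2L\le c_1,$$
then every input in $\mathcal C(T,\kappa)$ has $\gamma\le-(1-\epsilon)(1-\lambda)$.

*Proof:* We choose $\eta>0$ small, and then $c_1$ small in terms of $\eta$. Let $n$ be the least multiple of $T$ with $\tau_0:=\mu n\ge\eta/\log L$. Then $\tau_0\le2\eta/\log L$, and $n\ge\eta T_L\log L/c_1$ is large.

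Apply Lemma 2 with $m=20\log L$ and Markov's inequality. Outside an event of probability at most $\eta^4L^{-20}$, all nodes satisfy
$$\|S_k/n-\bar R_k\|\le\eta,\qquad\|\mu\Phi_{k,0}-\bar R_k\|\le\eta.$$
When these bounds hold, $\tau\le C\tau_0$ and
$$I-\lambda^nP_{k,n}\Phi_{k,0}=P_{k,n}\sum_{j=1}^n\lambda^{n-j}\mathbf x_{k,j}\mathbf x_{k,j}^\top=\tau_0(I+O(\eta)).$$

Use the norm $\|w\|_*^2=\|\Pi w\|^2+\|w-\Pi w\|^2$. By Lemma 1, the diagonal blocks of $\Psi_{n,0}$ in this decomposition have norms at most $1-\tau_0+C\eta\tau_0$ and $1/2$. The off-diagonal blocks are $O(\tau_0)$, so they add only $O(\tau_0^2)$ to the norm. Consequently $\|\Psi_{n,0}\|_*\le1-\tau_0+C\eta\tau_0$.

It remains to control the exceptional event. Combination does not increase $\max_k\|w_k\|$, so on every sample path
$$\log^+\|\Psi_{n,0}\|_*\le C+2\sum_k\|P_{k,0}\|\operatorname{tr}S_k.$$
For an integer $j\ge\log L$, apply (9) with $m=10j$ to the latest $\lceil j/\mu\rceil$ terms. This gives
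$$\mathbb P(\|P_{k,0}\|>2\kappa\mu e^{2j})\le e^{-10j},$$
so $\|P_{k,0}\|_4\le C\mu L^2$. Also $\|\operatorname{tr}S_k\|_4\le CLn$. By Cauchy–Schwarz, the exceptional event contributes at most $C\eta^2L^{-7}\le C\eta\tau_0$ to $\mathbb E\log\|\Psi_{n,0}\|_*$. Now (5) gives $\gamma\le-(1-C\eta)\mu$. ∎

### C. Divergence for slow variations

A large error in one period need not survive the next. We therefore give node 1 an input that carries amplification from period to period.

All delay lines in our constructions are empty at the end of each period, which lets us remove the forgetting factor. Put $\hat x_{k,n}=\lambda^{-n/2}x_{k,n}$, $\hat\Phi_{k,n}=\sum_{m\le n}\hat{\mathbf x}_{k,m}\hat{\mathbf x}_{k,m}^\top$ and $\Lambda=\operatorname{diag}\{\lambda^{-j/2}\}_{j=0}^{L-1}$. Then
$$g_{k,n}\mathbf x_{k,n}^\top=\Lambda^{-1}\hat\Phi_{k,n}^{-1}\hat{\mathbf x}_{k,n}\hat{\mathbf x}_{k,n}^\top\Lambda.$$
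Thus $\gamma$ is unchanged under the following description, which we adopt: there is no forgetting within a period, and each $\Phi_k$ is multiplied by $\vartheta=\lambda^T$ at its end. The amplitudes within a period remain free.

For later use, denote the filter length by $q$, and let the combination step be a positive power $B$ of $A^\top$. The taps have unit vectors $e_0,\dots,e_{q-1}$. Let $D_m$ project onto taps $0,\dots,m$, and let $J_\ell$ have entries $\mathbb 1_{|i-j|=\ell}$. Fix $m_0$ with $A^{m_0}>0$ entrywise.

A *pair* $(a,b)$ of lag $\ell$ lasts $2q+m_0$ steps. Node 1 receives $a$ at step $0$ and $b$ at step $\ell$, and all other input samples are zero. A pair adds $(a^2+b^2)I+abJ_\ell$ to $\Phi_1$.

A *stage* consists of pairs 0 and 1, an *interlude*, and pairs 2 and 3. During the interlude node 1 is silent, and the other nodes produce a network transition matrix $\Gamma$. The interlude ends with empty delay lines.

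The lags are $\ell_0=\ell_3=q-1$ and $\ell_1,\ell_2\in((q-1)/2,q-1]$. We require that the graph joining taps at these distances have components of at most eight vertices. Node 1 has white input, and its samples are
$$(a_0,b_0,a_1,\dots,b_3)=(t^2\xi_1,t^3\xi_2,t^3\xi_3,\dots,t^3\xi_8),$$
with $t\ge1$ and $\xi$ standard Gaussian.

Let $\iota$ be the first unit vector of $\mathbb R^K$ and $E_1=\iota\iota^\top$. Define

$$
y^\top=\iota^\top B^{q-1}(I-E_1)\otimes e_0^\top,\qquad\alpha=B^{m_0+2}(I-E_1)B^{q-1}\iota\otimes e_{q-1}.\tag{11}
$$

Write $R_i$ for the transition matrix of pair $i$. Let
$$f_\Gamma(\zeta)=y^\top R_3R_2\Gamma R_1\alpha,$$
evaluated at $(a_1,\dots,b_3)=\zeta$ with $\Phi_1=I$ before pair 1. Let $\|f_\Gamma\|$ be the maximum of $|f_\Gamma|$ on $[-1,1]^6$.

The next lemma bounds growth through an extreme coefficient of a polynomial, in the spirit of Herman's method [14].

*Lemma 3.* Fix $\Gamma$, the error $w$ at the start of a stage, and the matrix $\Phi\succ0$ of node 1 at that time, which is a linear combination of $I$ and the $J_{\ell_i}$. The noiseless error $w^+$ at the end of the stage satisfies

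$$
\mathbb E_\xi\log|y^\top w^+|\ge\log|y^\top w|+\log t+\log\|f_\Gamma\|-C\big(1+\log^+\|\Phi\|+\log^+\|\Phi^{-1}\|\big).\tag{12}
$$

Moreover, every derivative of $f_\Gamma$ at $0$ of order at most four is bounded by $C\|f_\Gamma\|$. The constants are absolute.

*Proof:* *Bounded degree.* Each regressor of node 1 is supported in one component of the tap graph. Hence $\Phi_1$ and the $R_i$ are block diagonal over components, and each component is updated at most 64 times.

Components that are translates of one another see the same sequence of blocks, since
$$[\Phi_{1,n+s}]_{i+s,j+s}=[\Phi_{1,n}]_{i,j}.$$
There are boundedly many translation classes, because a spanning tree labeled by signed lags determines the class.

Let $Q$ be the product of the determinants of the updated blocks of $\Phi_1$, over all updates of one component from each class. Then $y^\top w^+=N/Q$, where $N$ and $Q$ are polynomials in the eight samples, of absolutely bounded degree.

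Likewise, $f_\Gamma$ is a ratio of polynomials of bounded degree. Its denominator equals one at $0$ and has bounded coefficients. Equivalence of norms on polynomials gives the claim about derivatives.

*Leading term.* Fix $\xi$ with $\xi_1\xi_2\ne0$, write $a=a_0$ and $b=b_0$, and let $t\to\infty$. Pair 0 has three phases.

1. At step $m\le q-2$, the regressor is $ae_m$ and the updated matrix is $\Phi+a^2D_m$. By block inversion, $g\mathbf x^\top$ stays bounded. Its row $0$ tends to $e_0^\top$ if $m=0$, and to zero otherwise.

2. At step $q-1$, the regressor is $\mathbf x=be_0+ae_{q-1}$. The preceding inverse $P$ satisfies $Pe_0=O(a^{-2})$ and $Pe_{q-1}=e_{q-1}/\Phi_{q-1,q-1}+O(a^{-2})$. Therefore
$$g\mathbf x^\top=\frac{P\mathbf x\mathbf x^\top}{1+\mathbf x^\top P\mathbf x}=\frac ba\big(e_{q-1}e_0^\top+o(1)\big).$$

3. After step $q-1+m$, $0\le m\le q-1$, the matrix is $\Phi+Z_m$, where $Z_m=a^2I+b^2D_m+abJ_{q-1}$. The block of $Z_m$ on taps $\{0,q-1\}$ has determinant at least $a^4$ and trace $O(b^2)$, so $Z_m^{-1}\to0$. For $m\ge1$ the regressor is $be_m$ and $b^2Z_m^{-1}e_m\to e_m$. Hence $g\mathbf x^\top\to e_me_m^\top$.

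Multiplying these steps gives $R_0=-(b/a)(\alpha y^\top+o(1))$, and the pair leaves $\Phi_1=b^2(I+o(1))$. At $\xi=(1,1,\zeta)$ we obtain

$$
t^{-1}N/Q\to-f_\Gamma(\zeta)\,y^\top w.\tag{13}
$$

The matrices just listed also show that each determinant in $Q$ is asymptotic to a positive multiple of a power of $t$, with exponent independent of $\xi$. At $\xi=(1,1,\zeta)$, the multiple is a principal minor of $\Phi$ in phase 1, and is at least one afterward. Thus $Q$ has some degree $\nu$ in $t$, and its leading coefficient at $(1,1,\zeta)$ is at least $\min(1,\lambda_{\min}(\Phi))^C$.

*Return to the given $t$.* Each monomial in $\xi$ carries a single power of $t$. By (13), the polynomial $\xi\mapsto N$ therefore has a coefficient of modulus at least
$$c\,t^{\nu+1}\min(1,\lambda_{\min}(\Phi))^C\,\|f_\Gamma\|\,|y^\top w|.$$
By equivalence of norms and F3, $\mathbb E\log|N|$ is at least the logarithm of this quantity minus $C$. Since $|Q|\le Ct^\nu(1+\|\Phi\|)^C(1+\|\xi\|)^C$, (12) follows. ∎

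The samples $\xi$ of a stage are independent of $w$, $\Phi$ and $\Gamma$. Also $y\ne0$, because $B^{q-1}$ is irreducible. Iterating (12) and using (5), the exponent per period satisfies

$$
T\gamma\ge\sum_{\text{stages in a period}}\mathbb E\Big[\log t+\log\|f_\Gamma\|-C\big(1+\log^+\|\Phi\|+\log^+\|\Phi^{-1}\|\big)\Big].\tag{14}
$$

To bound $\|f_\Gamma\|$ from below, we differentiate. For a pair of lag $\ell$ started from $\Phi_1=\Phi'$,

$$
\partial_a\partial_bR\big|_{a=b=0}=-\sum_{n=\ell}^{q-1}B^{2q+m_0-n}E_1B^n\otimes\Phi'^{-1}\big(e_{n-\ell}e_n^\top+e_ne_{n-\ell}^\top\big).\tag{15}
$$

In particular,

$$
H_\Gamma:=-\partial_{a_3}\partial_{b_3}f_\Gamma(0)=(\pi\otimes e_{q-1})^\top\Gamma(\pi'\otimes e_{q-1})\tag{16}
$$

for deterministic vectors $\pi,\pi'$ with entries in $[c,1]$. Indeed, every positive power of $A$ is irreducible, and these powers have a positive limit. So the off-diagonal sums of their first row and first column are bounded below, as are all entries of $A^m$ for $m\ge m_0$.

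*Theorem 2 (Divergence on every network).* Assume A2. There is $C_1=C_1(A)$ such that, for every $L\ge2$, $0<\lambda<1$ and $T\ge C_1(L+1/(1-\lambda))$, some white input in $\mathcal C(T,1)$ has $\gamma\ge(1-\lambda)/7$.

*Proof:* Take $q=L$, $B=A^\top$, all lags equal to $L-1$, and $t=\vartheta^{-1/6}$. The period is one stage. At the start of its interlude, each node $k\ge2$ receives a single unit-variance sample.

These nodes have diagonal matrices $\Phi_k$. Thus $\Gamma$ acts on each tap by a matrix $B^m\operatorname{diag}\{1,*,\dots,*\}B^{m'}$, with starred entries in $(0,1]$. By (16), $H_\Gamma\ge c$, so $\|f_\Gamma\|\ge c$.

At the start of a period, node 1 has $\mathbb E\|\Phi\|\le Ct^6\sum_{j\ge1}\vartheta^j\le C$. The preceding pair 0 gives $\Phi\succeq\frac12\xi_2^2I$, so $\mathbb E\log^+\|\Phi^{-1}\|\le C$. Now (14) yields $T\gamma\ge\mu T/6-C\ge\mu T/7$. ∎

### D. Divergence at the critical period

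When $\mu T$ is of order $1/\log^2L$, a typical period hardly changes the matrices $\Phi_k$. We need a small change that causes a large amplification.

Suppose that the nodes $k\ge2$, with matrices $\Phi_k$, simultaneously receive one sample each, of energy $s_k$. If $B=\mathbf 1p^\top$, the common error is multiplied by

$$
\bar\Gamma=(I-\bar g_{q-1}e_{q-1}^\top)\cdots(I-\bar g_0e_0^\top),\qquad\bar g_n=\sum_{k\ge2}p_ks_k(\Phi_k+s_kD_n)^{-1}e_n.\tag{17}
$$

Put $r=\lfloor q^{1/(20K)}\rfloor$ and $i_0=\lfloor q/4\rfloor$. Let $\operatorname{Toep}(\phi)$ be the $q\times q$ Toeplitz matrix with symbol $\phi$.

*Lemma 4.* Let $\max_kp_k\le1/2$ and $0<\eta<1/10$. For large $q$, there are $s_*\asymp1/\log r$ and real even trigonometric polynomials $\phi_k$ of degree less than $q$, with $|\phi_k-1|\le\eta$, such that

$$
\|\Phi_k-\operatorname{Toep}(\phi_k)\|\le r^{-3},\qquad|s_k-s_*|\le r^{-3}\qquad(k\ge2)\tag{18}
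$$

implies $\max_{j\ge q-2r^2}|\bar\Gamma_{j,i_0}|\ge e^{q/(3r)}$. The constants depend on $p$ and $\eta$.

*Proof:* *A transfer function with a zero in the disc.* Since no $p_k$ exceeds the sum of the others, there are angles $\theta_k\in[-\pi,\pi]$ with $\theta_1=0$ and $\sum_kp_ke^{\mathrm i\theta_k}=0$. We use the arctangent, the classical analytic function with bounded real part and logarithmically large imaginary part. Put $\rho=1-1/r$, $\Omega=\operatorname{artanh}\rho^3=\frac12\log r+O(1)$, and
$$\Theta(z)=\frac{\arctan(\rho z)}{\Omega},\qquad c_k(z)=e^{\theta_k\Theta(z)},\qquad h(z)=\sum_kp_kc_k(z)=\sum_{m\ge0}h_mz^m.$$

On $|z|<1/\rho$ we have $|\operatorname{Re}\Theta|\le\pi/(4\Omega)$. So $c_k$, $1/c_k$ and $h$ are bounded by $2$ there, and their $m$th coefficients are bounded by $2\rho^m$. Moreover $h(0)=1$ and $h(\mathrm i\rho^2)=0$.

The image of the circle $|z|=\rho$ under $\Theta$ lies within $O(1/\Omega)$ of the segment $[-\mathrm i,\mathrm i]$. It also stays at distance at least $1/(10\Omega)$ from that segment. To see this, take real $|\nu|\le\Omega$ and complex $|\epsilon|\le1/10$. The addition formula gives
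$$|\tan(\mathrm i\nu+\epsilon)|\le\tanh(\Omega+\operatorname{artanh}|\tan\epsilon|)<\rho^2,$$
because $\operatorname{artanh}\rho^2-\Omega\to\frac12\log\frac32>\frac15$.

The fixed entire function $\sum_kp_ke^{\theta_k\zeta}$ has finitely many zeros in any bounded set. It follows that

$$
|h(z)|\ge\Omega^{-C}\qquad(|z|=\rho).\tag{19}
$$

*Realization by RLS gains.* Set $s_*=C_*/\Omega$ and
$$\varphi_k(z)=\frac{s_*}{(1+s_*)c_k(z)c_k(1/z)-1}.$$
On the annulus $\rho^{1/2}\le|z|\le\rho^{-1/2}$ we have $|\Theta'|\le r/\Omega$. Comparing with the unit circle gives $c_k(z)c_k(1/z)=1+O(1/\Omega)$. For large $C_*$, therefore, $|\varphi_k-1|\le\eta/2$ on the annulus, and its Laurent coefficients are $O(\rho^{|m|/2})$. Let $\phi_k$ be its partial sum over $|m|<q$.

The Wiener–Hopf solution
$$g_k(z)=c_k(z)-\frac1{(1+s_*)c_k(1/z)}$$
satisfies $\varphi_kg_k+s_*[g_k]_{\le0}=s_*$, where $[\cdot]_{\le0}$ keeps the nonpositive powers.

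For $i_0\le n<q-r^2$, shift its coefficient sequence by $n$ and restrict it to the $q$ taps. The discarded tails have norm $O(\sqrt r\rho^{r^2})$. Under (18), the resulting vector $\tilde g$ satisfies $(\Phi_k+s_kD_n)\tilde g=s_ke_n+O(r^{-3})$. The inverse of this matrix has norm at most $2$, so

$$
(\bar g_n)_m=h_{m-n}+O(r^{-3}),\qquad i_0\le n<q-r^2,\quad m>n.\tag{20}
$$

*Growth along the line.* Start from the error $e_{i_0}$, and let $\varepsilon_n$ be tap $n$ just before step $n$. Then $\varepsilon_n=0$ for $n<i_0$, and

$$
\varepsilon_m+\sum_{n<m}(\bar g_n)_m\varepsilon_n=\mathbb 1_{m=i_0},\qquad\bar\Gamma_{m,i_0}=\varepsilon_m-\sum_{n\ge m}(\bar g_n)_m\varepsilon_n.\tag{21}
$$

Let $U(z)=\sum_{i_0\le n<q-r^2}\varepsilon_nz^{n-i_0}$, and let $V$ consist of its last $r^2$ terms. Write $\|\cdot\|_\rho$ for the root mean square on $|z|=\rho$. We claim that

$$
\|hU-1\|_\rho\le Cr^{-2}\|U\|_\rho+2\|V\|_\rho.\tag{22}
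$$

For degrees below $q-r^2-i_0$, this follows from (20), (21) and $\sum_m\rho^m=r$. In higher degrees, $V$ contributes at most $2\|V\|_\rho$. The rest involves only $h_m$ with $m>r^2$ and contributes $O(r\rho^{r^2})\|U\|_\rho$.

Suppose that $\|V\|_\rho\le1/r$. Then (19) and (22) give $\|U\|_\rho\le2\Omega^C$, and hence $\|hU-1\|_\rho\le3/r$. But $hU-1$ equals $-1$ at $\mathrm i\rho^2$, so Cauchy–Schwarz gives $1\le\sqrt r\,\|hU-1\|_\rho$. This is a contradiction.

Thus $\|V\|_\rho>1/r$, and some $n\ge q-2r^2$ has $|\varepsilon_n|\ge e^{q/(2r)}$. Finally, $\|\bar g_n\|\le1/2$, so back substitution in the second equation of (21) gives
$$\max_{n\ge q-2r^2}|\varepsilon_n|\le2^{2r^2}\max_{j\ge q-2r^2}|\bar\Gamma_{j,i_0}|.$$
Since $r^3=o(q)$, the lemma follows. ∎

*Theorem 3 (Critical period).* Assume A2 and $\max_kp_k\le1/2$. Let $\kappa>1$ and $0<\beta\le1$. There are $C_3$ and $L_0$, depending on $A,\kappa,\beta$, with the following property. If $L\ge L_0$ and $1-\lambda\le L^{-1-\beta}$, then some input in $\mathcal C(T,\kappa)$ with
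$$T\le\frac{C_3}{(1-\lambda)\log^2L}$$
has $\gamma>0$. Consequently (1) holds, where $T_c$ is the least $T$ for which some input in $\mathcal C(T,\kappa)$ has $\gamma\ge0$.

*Proof:* *Step 1: reduction to near consensus.* Put $d=\lceil L^{1-\beta/4}\rceil$ and $q=\lceil L/d\rceil\sim L^{\beta/4}$. Let all amplitudes vanish outside $d\mathbb Z$. The taps $0,d,\dots,(q-1)d$ then evolve autonomously, as a DRLS algorithm of length $q$ with forgetting factor $\lambda^d$ and combination step $B=(A^\top)^d$.

Any input of this reduced algorithm can be realized with the same spread, by interleaving $d$ independent copies of each $u_k$. It thus suffices to make the reduced exponent positive. For large $L$,

$$
\|B^m-\mathbf 1p^\top\|\le e^{-mq^2},\qquad m\ge1.\tag{23}
$$

Choose a multiple $T$ of $d$ such that
$$v:=\frac{1-\vartheta}{2\vartheta}\in\Big[\frac{C_2}{\log^2q},\frac{2C_2}{\log^2q}\Big],$$
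where $C_2$ is fixed in Step 4. This $T$ satisfies the required bound, and $T/d\ge2q^4$. From now on, steps refer to the reduced algorithm.

*Step 2: the input.* A period consists of two stages with $t=1$. At the start of the first interlude, which lasts $q$ steps, each node $k\ge2$ receives one sample of variance $v$, with energy $s_k$. In the second, it receives $q^4$ consecutive samples of constant variance, followed by enough silence to complete the period.

The spectral densities will be trigonometric polynomials of degree less than $q$, so different interludes have independent samples. Before the first interlude,
$$\Phi_k=\chi_kI+W_k,$$
where the two terms come from past first and second interludes, respectively.

The variable $\chi_k$ has mean $1/2$ and variance at most $v$, and its law does not depend on the density. By Chebyshev's inequality and the pigeonhole principle, some $\chi_*\in[0.4,0.6]$ satisfies
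$$\mathbb P\big(|\chi_k-\chi_*|\le r^{-3}/2\big)\ge r^{-3}.$$

Apply Lemma 4 with $(0.4+\eta)/(0.4-\eta)\le\kappa$. Give $u_k$ a density proportional to $\phi_k-\chi_*$, which has spread at most $\kappa$. Choose the amplitude in the second interlude so that its samples have covariance symbol $2vq^{-4}(\phi_k-\chi_*)$.

Divide the Toeplitz Gram matrix of that interlude by $2v$. By F2, each entry differs from that of $\operatorname{Toep}(\phi_k-\chi_*)$ by at most $C_mq^{-2}$ in $\|\cdot\|_m$, for every fixed $m$. Summing over diagonals and using $\sum_{j\ge1}\vartheta^j=1/(2v)$ gives

$$
\|W_k-\operatorname{Toep}(\phi_k-\chi_*)\|_m\le C_m/q.\tag{24}
$$

*Step 3: losses are bounded.* We show that both stages satisfy

$$
\mathbb E\log^-\|f_\Gamma\|\le C.\tag{25}
$$

Fix a small $\epsilon_0>0$. Outside an event whose probability decays faster than every power of $q$, each node $k\ge2$ has $\Phi_k\succeq I/4$, $s_k\le\epsilon_0$, and a second-interlude Gram matrix of norm $O(v)$. This follows from Step 2 and $1/v\asymp\log^2q$.

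Suppose these bounds hold. In the first interlude, an error supported on tap $q-1$ undergoes only one nontrivial adaptation, of size $O(\epsilon_0)$. In the second, Lemma 1 applies with $\lambda=1$, since $v\log q\to0$ and the matrix of the silent node 1 plays no role. It shows that $\Gamma$ is within $O(v)$ of a power of $B\otimes I$. In both cases, (16) gives $H_\Gamma\ge c$.

For the exceptional event, condition on the past and write the interlude samples as linear functions of a standard Gaussian vector. Then $H_\Gamma=N/Q$, where $Q$ is the product of $\det\Phi_{k,n}/\det\Phi_{k,\mathrm{start}}$ over active nodes and steps. The number $n'$ of variables and a bound $D$ on the degrees are at most $q^C$. Also $Q(0)=1$ and $N(0)\ge c$.

Normalized Hermite polynomials have modulus at most one at zero, so $\|N\|_2\ge2^{-(n'+D)/2}|N(0)|$. Furthermore, $\Phi_{k,\mathrm{start}}\succeq\vartheta s_k'I$, where $s_k'$ is the impulse energy of the previous period. This gives $\mathbb E(\log Q)^2\le q^C$. By F3, $\mathbb E(\log^-|H_\Gamma|)^2\le q^C$, and Cauchy–Schwarz proves (25).

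*Step 4: rare amplification outweighs the losses.* The density of $s_k$ on $(0,1)$ is at least $e^{-s/(2v)}$. Choose $C_2$ so that $s_*/(2v)\le\log r$, which is possible because $\log r\asymp\log q$.

By independence and (24), condition (18) has probability at least $(r^{-7}/2)^{K-1}$. Lemma 4 and the pigeonhole principle then give a deterministic $j_0\ge q-2r^2$ such that
$$\mathcal E=\big\{\text{(18) holds and }|\bar\Gamma_{j_0,i_0}|\ge e^{q/(3r)}\big\}$$
has probability at least $r^{-7K}$.

This event does not involve node 1, so we may now choose $\ell_1=q-1-i_0$ and $\ell_2=j_0$. Each lag defines a matching of the taps. Edges of lag $\ell_2$ join the first $2r^2$ taps to the last $2r^2$, and the $\ell_1$-neighbors of these taps lie in neither group. These two lags give components of at most four vertices. The single edge of lag $q-1$ merges at most two of them, so the lags are admissible.

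On $\mathcal E$, compute $\partial_{a_1}\partial_{b_1}\partial_{a_2}\partial_{b_2}f_\Gamma(0)$ for the first stage using (15). Pair 2 starts from $\Phi'=(1+a_1^2+b_1^2)I+a_1b_1J_{\ell_1}$. By (23), replacing $B$ by $\mathbf 1p^\top$ changes the result by at most $C^qe^{-q^2}$. The derivative is therefore
$$p_1^2(1-p_1)^2\,e_0^\top\big(p_1J_{\ell_2}\bar\Gamma J_{\ell_1}+J_{\ell_1}J_{\ell_2}\bar\Gamma\big)e_{q-1}+o(1).$$
Since $\|\bar\Gamma e_{q-1}\|\le2$, this equals $p_1^3(1-p_1)^2\bar\Gamma_{j_0,i_0}+O(1)$. By Lemma 3, $\log\|f_\Gamma\|\ge q/(4r)$ on $\mathcal E$. Together with (25), the first stage has
$$\mathbb E\log\|f_\Gamma\|\ge\frac q{4r^{7K+1}}-C\ge\sqrt q.$$

At the start of either stage, node 1 has $\mathbb E\|\Phi\|\le C/v$ and $\mathbb E\log^+\|\Phi^{-1}\|\le C$. By (14), the exponent per period is at least $\sqrt q-C\log\log q>0$.

This proves the upper bound in (1). The lower bound follows from Theorem 1 with $\epsilon=1/2$, because $\mu L\log^2L\le L^{-\beta}\log^2L\to0$. ∎

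## IV. Discussion

The mean and mean-square models of [1] are driven by the matrices $\lambda\mathcal A\operatorname{diag}\{(\mathbb E\Phi_{k,n})^{-1}\mathbb E\Phi_{k,n-1}\}$. For white inputs, such a matrix is $\mathcal A$ times a diagonal matrix with entries in $(0,1]$, and each entry is bounded away from one once per period. The models thus predict a bounded mean-square deviation for every power profile. For the inputs of Theorem 2, the true deviation tends to infinity, by Proposition 1 and Fatou's lemma.

The approximations of [1], [5] are motivated by the smallness of the fluctuations of $\Phi_{k,n}$. On a network this is not sufficient. For the inputs of Theorem 3, (10) shows that the relative fluctuations are $O((\log L)^{-1/2})$ in root mean square, yet the algorithm diverges.

Theorem 1 concerns almost sure stability and does not assert that moments are bounded. The divergence results use designed profiles, and in Theorem 3 a designed spectrum. They do not contradict the simulations in [1]. The constants are not optimized. For white inputs, or when one Perron weight exceeds $1/2$, Theorems 1 and 2 leave a gap of order $\log^2L$ in the range of $\lambda$ and $L$ covered by Theorem 3.

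## V. Conclusion

For long filters with memory at least $L^{1+\beta}$, colored inputs of bounded spread, and primitive networks with no Perron weight above $1/2$, the critical period of DRLS is of the order of the memory divided by $\log^2L$. Power variations with shorter periods preserve almost sure stability, however deep they are. Variations at the critical order can destroy it, although every node would be stable alone.
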